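# The Limits of Optimizing Classification Fairness under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghoukasian and Asoodeh design local differential privacy (LDP) mechanisms that minimize the unfairness of the privatized data, as a surrogate for the unfairness of a classifier trained on those data. We study how far this design can be pushed toward the classifier itself. Our main result is that, at every fixed privacy level, no nontrivial approximation is possible unless P = NP. It is NP-hard to distinguish distributions on which some mechanism satisfying all of their constraints yields exact statistical parity from distributions on which every $\varepsilon$-LDP mechanism yields a gap of at least $1-\delta$. This holds for equally sized groups, for data with zero unfairness, and for every learner that estimates label probabilities to a sufficiently small constant accuracy. It also extends to equalized opportunity and equalized odds.

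We then show that the difficulty comes from features that act as proxies for the sensitive attribute. In terms of a $\chi^2$ measure $\kappa$ of proxy strength, we approximate the best accuracy–fairness trade-off of the trained classifier in time $2^{O(\kappa)}$ times a polynomial, for any number $k$ of groups and with no loss in $\varepsilon$. The problem is therefore tractable for $\kappa=O(\log k)$, whereas it remains NP-hard for $\kappa\le k^c$, for every $c>0$.

## I. Introduction

Randomizing a sensitive attribute before training protects the people in a dataset. It also weakens the association between that attribute and the label, and experiments suggest that the resulting classifiers are often fairer [2]. This contrasts with central differential privacy, which can be incompatible with exact fairness [5].

Ghoukasian and Asoodeh [1] turn this effect into a design problem. Among $\varepsilon$-LDP mechanisms that meet truthfulness and utility constraints, they select one that minimizes *data unfairness*, the dependence of the label on the reported attribute. They obtain a closed form for two groups and a fractional program for $k$ groups. Their ultimate aim is a fair classifier, but they establish the link to classification only for discrimination–accuracy optimal classifiers with a binary attribute.

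The natural improvement is to keep their mechanisms and their protocol, which trains on the reported attribute and predicts with the true one, and to optimize the fairness of the trained classifier directly. Failing that, one could look for a better tractable surrogate that carries a guarantee for ordinary learners. We show that neither is possible in general, and we give a condition under which direct optimization is possible.

Our contributions are the following.

- We show that the optimal binary mechanism of [1] can produce a parity gap near $1$ where randomized response produces an error-free classifier with a gap near $0$ (Proposition 1).
- We prove that, for every fixed $\varepsilon,\delta>0$, it is NP-hard to tell whether the best achievable parity gap is $0$ or at least $1-\delta$ (Theorem 2). Since gaps lie in $[0,1]$, this is the largest possible separation up to $\delta$. For large constant $\varepsilon$, the hardness persists even if the designer may exceed the privacy budget by any finite amount (Theorem 3).
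- We give an approximation scheme for classification fairness and accuracy whose running time is polynomial in the number of groups and exponential only in the proxy strength (Theorem 4). A superpolynomial dependence on the proxy strength is unavoidable unless NP has randomized polynomial-time algorithms (Corollary 5).

Section II discusses earlier work, Section III fixes the model, Section IV states the results, and Section V concludes. All proofs are in the Appendix.

## II. Related Work

Three lines of work bear on our results.

**LDP and Fairness:** Arcolezi et al. [2] study the effect of standard LDP mechanisms empirically. Makhlouf et al. [3] analyze randomized response on a binary attribute when the learner predicts the majority label, and they identify cases in which it helps and cases in which it hurts. We use their learning model, with a tolerance added. Mozannar et al. [4] fix the mechanism and enforce fairness within the learning procedure, an approach that our lower bound does not restrict. The closest work is [1], from which we take the design problem. To our knowledge, neither a hardness result nor an approximation guarantee was known for choosing the mechanism according to downstream fairness.

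**Complexity of LDP Mechanism Design:** Kairouz et al. [6] reduce the maximization of sublinear utilities to a linear program of exponential size. Ghazi et al. [7] give a polynomial-time algorithm for binary hypothesis testing. Ravi [8] proves that maximizing an $f$-information over many hypotheses is NP-hard, for some $f$ within any constant factor. Those objectives are convex measures of retained information, and their output symbols are interchangeable. In our problem, output $z$ determines how group $z$ is treated, and the objective is a disparity between thresholded predictions.

**Linear Inequalities and Halfspaces:** Our reduction passes through a maximum feasible subsystem problem. Amaldi and Kann [9] studied such problems, including versions with mandatory constraints, and Castiglioni et al. [12] connected them to the design of signals. Strong hardness results for halfspaces appear in [10], [11]. The device of testing several Label Cover vertices at once is familiar from that literature, notably [11]. We need nonnegative variables, bounded and evenly spread coefficients, and completeness exactly $1/2$, so we prove a version with these properties. Our algorithm enumerates a list of candidates in the spirit of proper learning with a margin [13]. It also uses stochastic subgradient descent [14] and randomized rounding [15].

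## III. Notation and Definitions

### A. Notation

The features $X$ take finitely many values, the sensitive attribute is $A\in[k]$ with $k\ge2$, and the label is $Y\in\{0,1\}$. Their joint distribution $P$ is given as a table of rational numbers. Every feature value has positive probability, and $p_a=\Pr(A=a)>0$ for all $a$. We write $\lambda=e^\varepsilon>1$. In computational statements, $\lambda$ and all other parameters are rational.

### B. LDP Mechanisms

A *mechanism* is a row-stochastic $k\times k$ matrix $Q$ with positive entries $q_{az}=\Pr(Z=z\mid A=a)$. The report $Z$ is independent of $(X,Y)$ given $A$. The mechanism is $\varepsilon$-LDP if $q_{az}\le\lambda q_{a'z}$ for all $a,a',z$. Under LDP, positivity just says that every symbol is used.

**Definition 1 (Feasible mechanisms [1]).** A mechanism is *row-truthful* if $q_{aa}\ge q_{az}$ for all $a,z$, and *column-truthful* if $q_{zz}\ge q_{az}$ for all $a,z$. It is *truthful* if both hold. The set $\mathcal Q(\varepsilon,\zeta)$ consists of the truthful $\varepsilon$-LDP mechanisms whose utility $\Pr(Z=A)=\sum_a p_aq_{aa}$ is at least $1-\zeta$.

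Every $\varepsilon$-LDP mechanism satisfies
$$\sum_z q_{zz}\le\lambda\sum_z q_{1z}=\lambda. \tag{1}$$
For equally sized groups, its utility is therefore at most $\lambda/k$.

### C. Fairness Metrics

The data unfairness minimized in [1] for $k$ groups is
$$\Delta(Q)=\max_z\left|\frac{\Pr(Y=1\mid Z=z)}{\Pr(Y=1)}-1\right|.$$
A classifier $h$ is evaluated on the true attribute, as in the experiments of [1] and in [3]. Its statistical parity gap $\Delta_{\rm SP}(h)$ is the largest difference between two acceptance rates $\Pr(h(X,A)=1\mid A=a)$. The gaps $\Delta_{\rm EO}$, $\Delta_{\rm EOd}$ and $\Delta_{\rm MEO}$ are also maxima over pairs of groups. The first uses the absolute difference in true positive rates (TPR). The second uses the larger, and the third the mean, of the absolute differences in TPR and in false positive rates (FPR).

### D. The Trained Classifier

For a positive vector $c\in\mathbb R^k$, define the *score*
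$$\eta(x;c)=\frac{\sum_a P(x,a,1)\,c_a}{\sum_a P(x,a)\,c_a}.$$
It does not change when $c$ is rescaled. If $q^z$ denotes column $z$ of $Q$, then $\eta(x;q^z)=\Pr(Y=1\mid X=x,Z=z)$. The Bayes classifier of the privatized data is thus $h_Q(x,z)=\mathbf 1\{\eta(x;q^z)\ge1/2\}$.

**Definition 2 (Accurate classifiers).** For $\gamma\ge0$, a classifier $h$ is *$\gamma$-accurate for $Q$* if $h(x,z)=1$ whenever $\eta(x;q^z)>\frac12+\gamma$, and $h(x,z)=0$ whenever $\eta(x;q^z)<\frac12-\gamma$.

This covers $h_Q$ and every learner that thresholds probability estimates with error at most $\gamma$. When column $z$ is proportional to $c$, the acceptance rate of such a classifier on group $z$ lies between
$$\mathrm{lo}^\gamma_z(c)=\Pr\big(\eta(X;c)>\tfrac12+\gamma\mid A=z\big)\quad\text{and}\quad \mathrm{hi}^\gamma_z(c)=\Pr\big(\eta(X;c)\ge\tfrac12-\gamma\mid A=z\big).$$
Let $\mathrm{er}^\gamma_z(c)$ be its largest possible error rate on group $z$, and put
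$$G_\gamma(Q)=\max_z \mathrm{hi}^\gamma_z(q^z)-\min_z \mathrm{lo}^\gamma_z(q^z),\qquad \mathrm{err}_\gamma(Q)=\sum_z p_z\,\mathrm{er}^\gamma_z(q^z).$$
These quantities bound the parity gap and the error of every $\gamma$-accurate classifier. They equal the gap and the error of $h_Q$ when no score is within $\gamma$ of $1/2$.

### E. Proxy Strength

**Definition 3.** The *proxy strength* of $P$ is
$$\kappa=\max_z\ \mathbb E\left[\sum_a\frac{P(a\mid X)^2}{p_a}\ \Big|\ A=z\right]=1+\max_z\ \mathbb E\big[\chi^2(P_{A|X}\,\|\,P_A)\mid A=z\big].$$

We have $\kappa=1$ exactly when $X$ and $A$ are independent. If no feature value raises the probability of any group by more than a factor $K$, then $\kappa\le K$. In particular, $\kappa\le k$ for equally sized groups.

## IV. Main Results

We first compare the surrogate with the true objective. We then give the lower bounds, followed by the algorithm.

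### A. Data Fairness versus Classification Fairness

Minimizing data unfairness is easy. For fixed $t$, the conditions $Q\in\mathcal Q(\varepsilon,\zeta)$ and $\Delta(Q)\le t$ are linear in $Q$ once denominators are cleared. Standard bisection [16] therefore solves the program of [1] to any precision in polynomial time.

The data-optimal mechanism can, however, be almost as bad as possible for the classifier. For $A\in\{0,1\}$ with $p_1<p_0$ and $\Pr(Y=1\mid A=0)\le\Pr(Y=1\mid A=1)$, the optimal mechanism OPT of [1, Theorem 2] has $q_{00}=\frac12$ and $q_{11}=1-\frac1{2\lambda}$. Randomized response (RR) has $q_{00}=q_{11}=\frac{\lambda}{\lambda+1}$.

**Proposition 1.** *For all $\varepsilon,\delta>0$, there is such a distribution on which $h_{\rm RR}$ has zero error and $\Delta_{\rm SP}(h_{\rm RR})\le\delta$, while $\Delta_{\rm SP}(h_{\rm OPT})\ge1-\delta$.*

This is consistent with [1, Theorem 3], which concerns discrimination–accuracy optimal classifiers of equal accuracy. One might attribute the failure to the fact that OPT ignores the features. The next result shows that full knowledge of $P$ does not rescue an efficient designer.

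### B. Hardness of the Classification-Optimal Mechanism

**Theorem 2.** *Fix $\varepsilon>0$ and $\delta\in(0,1)$. There is a constant $\gamma>0$ for which the following two cases are NP-hard to distinguish. This holds even when $A$ is uniform and independent of $Y$, so that $\Delta(Q)=0$ for every $Q$.*

- ***Yes:** Some truthful $\varepsilon$-LDP mechanism $Q$ has utility at least $(1-\delta)\lambda/k$ and $G_\gamma(Q)=0$. Every $\gamma$-accurate classifier for $Q$ has $\Delta_{\rm SP}=0$ and $\Delta_{\rm EO},\Delta_{\rm EOd},\Delta_{\rm MEO}\le\delta$, and its error is within $\delta$ of the Bayes error of $P$.*
- ***No:** For every $\varepsilon$-LDP mechanism $Q$, every $\gamma$-accurate classifier has $\Delta_{\rm SP},\Delta_{\rm EO},\Delta_{\rm EOd},\Delta_{\rm MEO}\ge1-\delta$.*

The mechanism in the Yes case meets all the constraints of [1], and by (1) its utility is nearly maximal. The No case covers mechanisms that violate the truthfulness and utility constraints as well. Its disparity is not confined to rare groups: a fifth of the population belongs to groups accepted at rate at most $\delta/2$, and another fifth to groups accepted at rate at least $1-\delta/2$.

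Unless P = NP, it follows that *every* polynomial-time rule for choosing an $\varepsilon$-LDP mechanism has instances on which it produces a gap of at least $1-\delta$, although a feasible mechanism produces gap $0$. Otherwise, computing $\Delta_{\rm SP}(h_Q)$ for its output would separate the two cases. This applies to the minimization of any tractable surrogate, including surrogates that use the features.

For large constant $\varepsilon$, giving up privacy does not help either.

**Theorem 3.** *For every $\delta\in(0,1)$ there is an $\varepsilon_0$ such that, for each fixed $\varepsilon\ge\varepsilon_0$, the following two cases are NP-hard to distinguish.*

- ***Yes:** Some truthful $\varepsilon$-LDP mechanism has $\Delta_{\rm SP}(h_Q)=0$.*
- ***No:** Every mechanism, at any finite privacy level, has $\Delta_{\rm SP}(h_Q)\ge1-\delta$.*

### C. Near-Optimal LDP Mechanism: Weak Proxies

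In the hard instances, each feature value narrows the attribute down to a constant number of candidates. When the features reveal less, classification fairness can be optimized directly, jointly with accuracy.

**Theorem 4.** *Fix $\varepsilon>0$ and $\tau\in(0,1)$. There is a randomized algorithm that takes $P$ and numbers $\zeta,\gamma,g,\xi\in[0,1]$, of total bit length $N$, and runs in time $2^{O(\kappa)}N^{O(1)}$. Suppose that some $Q^*\in\mathcal Q(\varepsilon,\zeta)$ satisfies*
$$G_{\gamma+\tau}(Q^*)\le g,\qquad \mathrm{err}_{\gamma+\tau}(Q^*)\le\xi .$$
*Then, with probability at least $2/3$, the algorithm returns a column-truthful $\varepsilon$-LDP mechanism $\widehat Q$ with utility at least $(1-\tau)(1-\zeta)$ and*
$$G_\gamma(\widehat Q)\le g+\tau,\qquad \mathrm{err}_\gamma(\widehat Q)\le\xi+\tau .$$
*If the diagonal of $Q^*$ is prescribed as part of the input, then $\widehat Q$ is also row-truthful.*

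The implied constants depend only on $\varepsilon$ and $\tau$. Running the algorithm over a grid of pairs $(g,\xi)$ approximates the whole accuracy–fairness frontier of the feasible set of [1]. The running time is polynomial whenever $\kappa=O(\log N)$. The following consequence of Theorem 2 limits how much this can be improved.

**Corollary 5.** *For every $c>0$, Theorem 2 remains true for distributions with $\kappa\le k^c$. Moreover, if for some $\varepsilon$ and every $\tau$ the guarantee of Theorem 4 could be achieved in time $2^{\kappa^{o(1)}}N^{O(1)}$, then every problem in NP could be solved in randomized time $2^{N^{o(1)}}$.*

## V. Conclusion

The data-level optimality of [1] cannot be upgraded efficiently to any nontrivial worst-case approximation guarantee for the trained classifier, unless P = NP. It can be upgraded to near-optimality when the features are weak proxies for the sensitive attribute.

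The lower bounds are worst-case statements for a growing number of groups, and they concern learners that do not themselves enforce fairness. The algorithm assumes that $P$ is known, and its constants are large. Whether its output can be made row-truthful without prescribing the diagonal remains open.

## VI. Appendix

### Proof of Proposition 1

Since $\lambda+1/\lambda>2$, we can choose $\theta$ with $1<2-1/\lambda<\theta<\lambda$. Let $m>0$ be small. At feature $x_0$, place mass $m$ of group $1$ with label $1$ and mass $\theta m$ of group $0$ with label $0$. Place the remaining mass at feature $x_1$, in group $0$, with label $1$.

For every mechanism, $h_Q(x_1,z)=1$, and $h_Q(x_0,z)=1$ exactly when $q_{1z}/q_{0z}\ge\theta$. For $z=0$, this ratio is $1/\lambda$ under both RR and OPT. Group $0$ is therefore classified without error and accepted at rate $1-\theta m/(1-m)$. For $z=1$, the ratio is $\lambda$ under RR and $2-1/\lambda$ under OPT. Thus RR accepts all of group $1$ and OPT accepts none of it. It suffices to take $m$ so small that $\theta m/(1-m)\le\delta$. ∎

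### A hard system of inequalities

We use the hardness of Label Cover [17], [18], in the form stated in [19, Theorem 2.2]. An instance is a biregular bipartite graph $(U,V,E)$ with a map $\pi_e:[M]\to[M']$ for each edge. A labeling $\phi$ assigns labels in $[M]$ to $V$ and labels in $[M']$ to $U$. It satisfies $e=(u,v)$ if $\pi_e(\phi(v))=\phi(u)$. For every $s>0$ there are constants $M,M'$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most an $s$ fraction.

**Lemma 6.** *For every $\delta_0\in(0,1)$ there is an integer $C$ for which the following problem is NP-hard. The input is an explicitly listed distribution of vectors $w\in\mathbb Z^n$ with $\|w\|_1\le C$ always and $\mathbb E|w_i|\le C/n$ for all $i$. The task is to distinguish:*

- ***Yes:** For some $r^*\in\{0,1\}^n$, we have $\langle w,r^*\rangle=1$ with probability $1/2$, and $\langle w,r^*\rangle\le0$ otherwise.*
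- ***No:** For every $r\in[0,\infty)^n$, we have $\Pr(\langle w,r\rangle>0)\le\delta_0$.*

*One may assume that $n$ exceeds any given constant.*

*Proof.* Let $t=\lceil2/\delta_0\rceil$, and take a Label Cover instance with $s=\delta_0/t^2$. Passing to disjoint copies makes $|V|$ as large as required. Index the coordinates by $V\times[M]$, so that $n=M|V|$.

Draw a uniform $u\in U$, then $t$ independent uniform edges $e_j=(u,v_j)$ at $u$, and independently a uniformly random subset $\Gamma\subseteq[M']$. Define $w$ by
$$\langle w,r\rangle=\sum_{i\in[M]}r_{v_1,i}-M\sum_{j=1}^t\ \sum_{i:\,\pi_{e_j}(i)\in\Gamma}r_{v_j,i}.$$
There are at most $2^{M'}|E|^t$ outcomes, so the distribution can be listed in polynomial time. The vector $w$ has at most $Mt$ nonzero coordinates, each of absolute value at most $Mt+1$. By biregularity each $v_j$ is uniform on $V$, so a given coordinate is nonzero with probability at most $t/|V|=Mt/n$. Hence $C=Mt(Mt+1)$ gives both bounds.

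If $\phi$ satisfies all edges, put $r^*_{v,i}=\mathbf 1\{i=\phi(v)\}$. Then $\langle w,r^*\rangle=1-Mt\,\mathbf 1\{\phi(u)\in\Gamma\}$, which gives the Yes case.

Now suppose that no labeling satisfies more than an $s$ fraction of the edges, and fix $r\ge0$. Let $m_v=\max_i r_{v,i}$, let $\phi(v)$ attain this maximum, and put $\ell_j=\pi_{e_j}(\phi(v_j))$. For $j\ne j'$,
$$\Pr(\ell_j=\ell_{j'})=\mathbb E_u\sum_\ell\Pr(\ell_1=\ell\mid u)^2\le\mathbb E_u\max_\ell\Pr(\ell_1=\ell\mid u)\le s.$$
The last inequality holds because that expectation is the fraction of edges satisfied when each $u$ receives its most likely label. So $\ell_1,\dots,\ell_t$ are distinct except with probability at most $t^2s/2=\delta_0/2$.

Let $J=\{j:m_{v_j}\ge m_{v_1}\}$. If $\ell_j\in\Gamma$ for some $j\in J$, then $\langle w,r\rangle\le Mm_{v_1}-Mm_{v_j}\le0$. Therefore
$$\Pr(\langle w,r\rangle>0)\le\delta_0/2+\mathbb E\,2^{-|J|}.$$
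Sort the indices $j$ by decreasing $m_{v_j}$, breaking ties at random. By exchangeability, the position of index $1$ is uniform on $[t]$, and $|J|$ is at least that position. Thus $\mathbb E\,2^{-|J|}\le\frac1t\sum_{i\ge1}2^{-i}\le\delta_0/2$. ∎

### Proof of Theorem 2

**Proof Sketch:** We build groups whose acceptance rate is controlled by the fraction of the inequalities of Lemma 6 that their column of $Q$ satisfies. The LDP constraint supplies the condition $r\ge0$. Each such group has a mirror image in which the decisions are reversed. Satisfying half of the inequalities then gives parity, and satisfying almost none gives a gap near $1$.

**Step 1: The distribution.** Apply Lemma 6 with $\delta_0=\delta/2$. Let $D$ be the denominator of $\lambda$. Fix a rational $\rho$ such that
$$0<\rho\le\frac{\lambda-1}4,\qquad \mu:=\operatorname{dist}\big(\rho/2,\ D^{-2}\mathbb Z\big)>0. \tag{2}$$
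We also take $\rho\le\delta$, which is used only in the utility bound. Note that $\mu\le\rho/2$. Put
$$B=(\lambda+1)C+\rho,\qquad \beta=\frac{\delta_0}{2B},\qquad \gamma=\frac{\beta\mu}{8\lambda}<\delta_0,$$
and assume that $n\ge\max\{2,(\lambda-1)/\rho\}$.

There are $k=5n$ groups. For each $j\in[n]$ there are two *target* groups $T_j^+$ and $T_j^-$, a *reference* group $R_j$, a *variable* group $V_j$, and a *spare* group $S_j$. We give each group total mass $1$, and obtain $P$ by dividing all masses by $k$.

For each $j\in[n]$ and each $w$ in the support, define $b=b(j,w)\in\mathbb R^k$ by
$$b_{V_i}=\lambda w_i\quad(i\in[n]),\qquad b_{R_j}=-\sum_i w_i-\frac\rho2,$$
with all other entries zero. Then $\|b\|_1\le B$. For each sign $\sigma\in\{+,-\}$, create a *test feature* $(j,w,\sigma)$ that carries

- mass $\Pr(w)$ of group $T_j^\sigma$, whose label is a fair coin;
- mass $\beta\Pr(w)|b_a|$ of each group $a$ with $b_a\ne0$, whose label is $\mathbf 1\{\sigma b_a>0\}$.

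This uses all the mass of the target groups. It uses mass at most $2\beta B=\delta_0$ of each reference group, and at most $2n\beta\lambda\,\mathbb E|w_i|\le\delta_0$ of the variable group $V_i$. Split the remaining mass of each non-target group equally between two *private features* that no other group occupies. The label is $1$ with probability $\frac12+\delta_0$ at the first and $\frac12-\delta_0$ at the second. These probabilities are also the scores of the private features under every mechanism.

The construction takes polynomial time, and $A$ is uniform. A non-target group has equal masses and opposite labels at $(j,w,+)$ and $(j,w,-)$. Hence $\Pr(Y=1\mid A=a)=1/2$ for every $a$, so $Y$ is independent of $A$ and of $Z$.

**Step 2: The scores.** For a positive vector $c$ and a test feature $x=(j,w,\sigma)$,
$$\eta(x;c)-\frac12=\frac{\sigma\beta\langle b,c\rangle}{2\big(c_{T_j^\sigma}+\beta\sum_a|b_a|c_a\big)}, \tag{3}$$
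and
$$\langle b,c\rangle=\langle w,r\rangle-\frac\rho2c_{R_j},\qquad\text{where } r_i=\lambda c_{V_i}-c_{R_j}. \tag{4}$$
Every column of an $\varepsilon$-LDP mechanism can be rescaled to lie in $[1,\lambda]^k$. For such a vector $c$, the denominator in (3) is at most $4\lambda$. Consequently,
$$|\langle b,c\rangle|\ge\mu\quad\Longrightarrow\quad\big|\eta(x;c)-\tfrac12\big|\ge2\gamma . \tag{5}$$
In that event, a $\gamma$-accurate classifier accepts exactly when $\sigma\langle b,c\rangle>0$.

**Step 3: The No case.** Let $Q$ be $\varepsilon$-LDP, and let $c\in[1,\lambda]^k$ be its rescaled column $T_j^\sigma$. The vector $r$ in (4) is nonnegative and does not depend on $w$. By Lemma 6, with probability at least $1-\delta_0$ over $w$ we have $\langle w,r\rangle\le0$, and hence $\langle b,c\rangle\le-\rho/2\le-\mu$.

By (5), every $\gamma$-accurate classifier accepts each $T_j^+$ at rate at most $\delta_0$ and each $T_j^-$ at rate at least $1-\delta_0$. Within a target group the label is independent of the features, so its TPR and FPR both equal its acceptance rate. All four gaps are therefore at least $1-2\delta_0=1-\delta$.

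**Step 4: The mechanism in the Yes case.** Start with the matrix that has $\lambda$ on the diagonal and $1$ elsewhere. In each column $T_j^\sigma$, raise the entry in row $R_j$ to $\lambda$, and set the entry in row $V_i$ to $1+\rho r_i^*$ for every $i$.

This adds $2(\lambda-1)\le2n\rho$ to the sum of each reference row, and $2n\rho r_i^*$ to the sum of row $V_i$. Bring the total addition in every row up to exactly $2n\rho$ by spreading the shortfall evenly over that row's off-diagonal entries in spare columns. There are at least $n-1\ge n/2$ such entries, so each grows by at most $4\rho\le\lambda-1$.

All entries now lie in $[1,\lambda]$, all diagonal entries equal $\lambda$, and every row has the same sum
$$k+\lambda-1+2n\rho\le k+3n\rho\le(1+\rho)k.$$
Dividing by this sum gives a truthful $\varepsilon$-LDP mechanism $Q$ with utility at least $\lambda/((1+\rho)k)\ge(1-\delta)\lambda/k$.

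**Step 5: Fairness in the Yes case.** We evaluate (4) on the unnormalized column $c$ of each group, at the test features that the group occupies.

- For $T_j^\sigma$, we have $\langle b,c\rangle=\lambda\rho(\langle w,r^*\rangle-\frac12)$. This has absolute value at least $\mu$ and is positive with probability exactly $1/2$.
- For $R_j$, we have $r=0$ and $\langle b,c\rangle=-\lambda\rho/2\le-\mu$.
- For $V_i$, we have $c_{R_j}=1$, and each coordinate of $r$ is $\lambda-1$ or $\lambda^2-1$. So $\langle w,r\rangle\in D^{-2}\mathbb Z$, and $|\langle b,c\rangle|\ge\mu$ by (2).

By (5) and $\gamma<\delta_0$, all $\gamma$-accurate classifiers agree on the support of $(X,A)$. They accept exactly half of each target group. A non-target group is accepted at exactly one feature of each pair $(j,w,\pm)$ that it occupies, and at exactly its first private feature. So every group is accepted at rate $1/2$, and $G_\gamma(Q)=0$.

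Target groups have TPR equal to $1/2$. A non-target group with mass $m\le\delta_0$ on test features has TPR equal to $(1-m)(\frac12+\delta_0)+m'$ for some $m'\in[0,m]$. All TPRs thus lie in $[\frac12-\frac{\delta_0}2,\frac12+\frac{3\delta_0}2]$, an interval of length $\delta$. Since every group has acceptance rate and label rate $1/2$, its FPR is $1-\mathrm{TPR}$. The three remaining gaps are therefore at most $\delta$.

Finally, any prediction is Bayes optimal for $P$ on a target group, and the predictions at private features are Bayes optimal too. The rest of the population has probability at most $\delta_0$, which bounds the excess error. ∎

### Proof of Theorem 3

Let $C$ be the constant of Lemma 6 for $\delta_0=\delta/2$, and put $\varepsilon_0=\ln(8C+5)$. For $\varepsilon\ge\varepsilon_0$, we can choose $\rho\in(2C,2C+1)$ satisfying (2). Use the construction above with this $\rho$. Steps 4 and 5 give the Yes case, because the condition $\rho\le\delta$ was needed only for utility.

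In the No case, let $c$ be column $T_j^\sigma$ of an arbitrary mechanism. Then
$$\langle b,c\rangle=\lambda\sum_i w_ic_{V_i}-\Big(\sum_i w_i+\frac\rho2\Big)c_{R_j}.$$
The expression in parentheses is positive, since $\rho/2>C\ge\|w\|_1$. By Lemma 6 applied to $(c_{V_i})_{i\in[n]}$, the first sum is nonpositive with probability at least $1-\delta_0$, and then $\langle b,c\rangle<0$. By (3), $h_Q$ accepts $T_j^+$ at rate at most $\delta_0$ and $T_j^-$ at rate at least $1-\delta_0$. ∎

### Two lemmas on columns

For $c\in\mathbb R^k$, put $F_{xy}(c)=\sum_aP(a,y\mid x)\,c_a$, and define the seminorm
$$\|c\|_z=\mathbb E\big[\,|F_{X0}(c)|+|F_{X1}(c)|\ \big|\ A=z\big]\le\|c\|_\infty .$$

**Lemma 7.** *Let $c,c'$ be positive vectors, one of which has all entries at least $1/\lambda$. If $s>0$ and $\|c-c'\|_z\le s^2/\lambda$, then for all $\gamma\ge0$,*
$$\mathrm{lo}_z^\gamma(c')\ge\mathrm{lo}_z^{\gamma+s}(c)-s,\qquad \mathrm{hi}_z^\gamma(c')\le\mathrm{hi}_z^{\gamma+s}(c)+s,\qquad \mathrm{er}_z^\gamma(c')\le\mathrm{er}_z^{\gamma+s}(c)+s.$$

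*Proof.* Fix $x$, and write $F_y=F_{xy}(c)$ and $F'_y=F_{xy}(c')$. Then
$$|\eta(x;c)-\eta(x;c')|=\frac{|F_1(F_0'-F_0)-F_0(F_1'-F_1)|}{(F_0+F_1)(F_0'+F_1')}\le\frac{|F_0-F_0'|+|F_1-F_1'|}{F_0'+F_1'} .$$
By symmetry, the same bound holds with denominator $F_0+F_1$. One of these two denominators is at least $1/\lambda$. By Markov's inequality, conditionally on $A=z$, the scores differ by more than $s$ with probability at most $s$. At all other features, any prediction permitted for $c'$ with tolerance $\gamma$ is permitted for $c$ with tolerance $\gamma+s$. This gives all three inequalities. ∎

**Lemma 8.** *Fix $\lambda$ and $\theta>0$. For each $z$, one can draw in time $2^{O(\kappa)}N^{O(1)}$ a list of $2^{O(\kappa)}\log k$ vectors with the following property. For each fixed $c\in[0,\lambda^2]^k$, with probability at least $1-\frac1{10k}$, some listed vector $u$ has $\|u-c\|_z\le\theta$.*

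*Proof.* Use the inner product $\langle u,v\rangle_p=\sum_ap_au_av_a$, with norm $|\cdot|_p$. Put $\psi_{xy}(a)=P(a,y\mid x)/p_a$, so that $F_{xy}(u)=\langle\psi_{xy},u\rangle_p$. Let $\beta=\theta/(2\kappa)$ and $m=\lceil4\lambda^4\kappa/\theta^2\rceil$.

Draw $x_1,\dots,x_m$ independently from $P_{X|A=z}$. For each of the $4^m$ arrays of signs $\sigma_{iy}\in\{\pm1\}$, list the iterates
$$u_1=0,\qquad u_{i+1}=u_i-\beta\sum_y\sigma_{iy}\psi_{x_iy}.$$
One of these arrays has $\sigma_{iy}F_{x_iy}(u_i-c)\ge0$ for all $i,y$, as is seen by choosing the signs successively. For this array, the bound $|\sum_y\sigma_{iy}\psi_{x_iy}(a)|\le P(a\mid x_i)/p_a$ gives
$$|u_{i+1}-c|_p^2\le|u_i-c|_p^2-2\beta\sum_y|F_{x_iy}(u_i-c)|+\beta^2\sum_a\frac{P(a\mid x_i)^2}{p_a}.$$
Here $u_i$ depends only on $x_1,\dots,x_{i-1}$, and $|c|_p^2\le\lambda^4$. Taking expectations and summing over $i$ yields
$$\mathbb E\,\frac1m\sum_{i=1}^m\|u_i-c\|_z\le\frac{\lambda^4}{2\beta m}+\frac{\beta\kappa}2\le\frac\theta2 .$$
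By Markov's inequality, some iterate is within $\theta$ of $c$ with probability at least $1/2$. Take the union of $\lceil\log_2(10k)\rceil$ independent lists. ∎

### Proof of Theorem 4

**Proof Sketch:** Lemma 8 gives each column a short list of convex cells. By Lemma 7, the classifier behaves almost identically throughout a cell. A linear program selects a mixture of acceptable cells for each column, and we round these mixtures independently. Because all entries are $O(1/k)$, the row sums barely change, and a small correction restores them exactly.

Set
$$s=\frac\tau5,\qquad\theta=\frac{s^2}{3\lambda},\qquad\nu=\frac\theta{3\lambda^2},\qquad\alpha=\frac{\nu(\lambda-1)}{3\lambda+1}.$$
Then $\nu+\alpha=\lambda(\nu-3\alpha)$ and $0<\alpha<\nu<s$. Choose a constant integer $k_0\ge30\lambda^6/\alpha^2$ such that $2k\exp(-2\alpha^2k/\lambda^4)\le1/30$ for all $k>k_0$.

**Step 1: Cells.** Row-truthfulness gives $q^*_{zz}\ge1/k$, so by LDP every entry of $Q^*$ is at least $1/(\lambda k)$. By (1), some $a$ has $q^*_{aa}\le\lambda/k$, and then every entry satisfies $q^*_{a'z}\le\lambda q^*_{az}\le\lambda q^*_{aa}\le\lambda^2/k$. Thus $c^{*z}$, defined as $k$ times column $z$ of $Q^*$, belongs to
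$$K_z=\big\{c\in[1/\lambda,\lambda^2]^k:\ c_z/\lambda\le c_a\le c_z\text{ for all }a\big\}.$$
If the diagonal is prescribed, add the constraints $c_z=kq^*_{zz}$ and $c_a\le kq^*_{aa}$ for all $a$ to the definition of $K_z$.

Draw the lists of Lemma 8. For each vector $u$ in the list of $z$, form the *cell*
$$K_{z,u}=\{c\in K_z:\|c-u\|_z\le\theta\}.$$
With auxiliary variables for the absolute values, this cell is described by polynomially many linear inequalities. Discard the empty cells, and compute a point $\bar c^{z,u}$ in each remaining one. With probability at least $9/10$, every $c^{*z}$ lies in a cell of $z$. We condition on this event.

**Step 2: The linear program.** Call $z$ *heavy* if $p_z>1/k_0$ or if $k\le k_0$. There are at most $k_0$ heavy groups. Enumerate a multiple $L$ of $s$ in $[0,1]$, together with one cell for each heavy group. There are $2^{O(\kappa)}(\log k)^{O(1)}$ such choices.

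For each choice, discard the other cells of the heavy groups, and retain only the cells with
$$\mathrm{lo}_z^{\gamma+s}(\bar c^{z,u})\ge L-s,\qquad\mathrm{hi}_z^{\gamma+s}(\bar c^{z,u})\le L+g+2s. \tag{6}$$
Over the retained cells, look for weights $\omega_{z,u}\ge0$ and vectors $v^{z,u}\in\omega_{z,u}K_{z,u}$ such that
$$\sum_u\omega_{z,u}=1\ \text{ for all }z,\qquad\sum_{z,u}v^{z,u}_a=k\ \text{ for all }a,$$
$$\sum_{z,u}p_zv_z^{z,u}\ge k(1-\zeta),\qquad\sum_{z,u}p_z\omega_{z,u}\,\mathrm{er}_z^{\gamma+s}(\bar c^{z,u})\le\xi+s.$$
This is a linear program. The condition $v^{z,u}\in\omega_{z,u}K_{z,u}$ is obtained by multiplying the constant terms in the description of the cell by $\omega_{z,u}$, and it forces $v^{z,u}=0$ when the weight is zero.

At least one choice gives a feasible program. Take $L$ with $L\le\min_z\mathrm{lo}_z^{\gamma+\tau}(c^{*z})<L+s$, and for each $z$ take a cell containing $c^{*z}$. Give this cell weight $1$ and set $v^{z,u}=c^{*z}$. The row and utility constraints hold because $Q^*\in\mathcal Q(\varepsilon,\zeta)$. Since $\|\bar c^{z,u}-c^{*z}\|_z\le2\theta\le s^2/\lambda$ and $2s\le\tau$, Lemma 7 gives (6) and the error constraint.

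**Step 3: Rounding.** Given a feasible solution, choose for each $z$ independently a cell $u(z)$ according to the weights $\omega_{z,u}$. Put
$$c^z=v^{z,u(z)}/\omega_{z,u(z)}\in K_{z,u(z)},\qquad \bar c^z=\bar c^{z,u(z)}.$$
The choices for heavy groups are deterministic, and the other groups satisfy $\sum p_z^2\le1/k_0$. Each of the following three statements fails with probability at most $1/30$.

1. *Every row average $m_a=\frac1k\sum_zc^z_a$ lies in $[1-\alpha,1+\alpha]$.* We have $\mathbb E\,m_a=1$. If $k\le k_0$, there is no randomness. Otherwise, apply Hoeffding's inequality to the variables $c_a^z\in[0,\lambda^2]$ and take a union bound over $a$.
2. *The sum $W=\sum_zp_zc_z^z$ is at least $(1-\alpha)k(1-\zeta)$.* We have $\mathbb EW\ge\max\{k(1-\zeta),1/\lambda\}$ and $\operatorname{Var}W\le\lambda^4/k_0$. Chebyshev's inequality gives $\Pr(W<(1-\alpha)\mathbb EW)\le\lambda^6/(\alpha^2k_0)$.
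3. *The sum $\sum_zp_z\,\mathrm{er}_z^{\gamma+s}(\bar c^z)$ is at most $\xi+2s$.* Its mean is at most $\xi+s$ and its variance is at most $1/k_0$, so Chebyshev's inequality bounds the failure probability by $1/(s^2k_0)$.

Assume that all three statements hold.

**Step 4: Restoring the row sums.** Put $t_a=1-(1-\nu)m_a\in[\nu-\alpha,\nu+\alpha]$, and define
$$f_{aa}=\nu+\alpha,\qquad f_{az}=\frac{kt_a-\nu-\alpha}{k-1}\quad(z\ne a),\qquad\widehat q_{az}=\frac{(1-\nu)c^z_a+f_{az}}k .$$
Row $a$ of $\widehat Q$ sums to $(1-\nu)m_a+t_a=1$. For $z\ne a$,
$$\frac{\nu+\alpha}\lambda=\nu-3\alpha\le\nu-\alpha\frac{k+1}{k-1}\le f_{az}\le\nu+\alpha .$$
Thus $f_{zz}/\lambda\le f_{az}\le f_{zz}$. The vectors $c^z\in K_z$ satisfy the same homogeneous inequalities, so $\widehat Q$ is $\varepsilon$-LDP and column-truthful. If the diagonal was prescribed, then also $c_a^z\le c_a^a$ and $f_{az}\le f_{aa}$, so $\widehat Q$ is row-truthful. Its utility is at least
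$$(1-\nu)W/k\ge(1-\nu)(1-\alpha)(1-\zeta)\ge(1-\tau)(1-\zeta).$$

Finally, $\|k\widehat q^{\,z}-c^z\|_\infty\le\nu\lambda^2+2\nu\le\theta$. Since $c^z$ and $\bar c^z$ lie in the same cell, $\|k\widehat q^{\,z}-\bar c^z\|_z\le3\theta=s^2/\lambda$. Lemma 7, together with (6) and statement 3, gives for every $z$
$$\mathrm{lo}_z^\gamma(\widehat q^{\,z})\ge L-2s,\qquad\mathrm{hi}_z^\gamma(\widehat q^{\,z})\le L+g+3s,\qquad\mathrm{err}_\gamma(\widehat Q)\le\xi+3s .$$
Hence $G_\gamma(\widehat Q)\le g+5s=g+\tau$ and $\mathrm{err}_\gamma(\widehat Q)\le\xi+\tau$.

The algorithm performs Steps 3 and 4 for every feasible choice in Step 2. It checks the claimed guarantees directly and returns a mechanism that passes the check. It succeeds with probability at least $1-\frac1{10}-\frac3{30}>\frac23$. The number and the sizes of the linear programs are $2^{O(\kappa)}N^{O(1)}$. ∎

### Proof of Corollary 5

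The instances of Theorem 2 have $\kappa\le k$. Split every group into $m=k^{\lceil1/c\rceil}$ equally likely copies with the same law of $(X,Y)$. This leaves $\kappa$ unchanged, so $\kappa\le(mk)^c$, where $mk$ is the new number of groups.

The score of a column in the new instance equals the score, in the old instance, of the vector obtained by averaging that column over copies. Averaging preserves membership in $[1,\lambda]$, so Step 3 of the proof of Theorem 2 still gives the No case. In the Yes case, let each copy of $a$ report each copy of $z$ with probability $q_{az}/m$. This mechanism is truthful and $\varepsilon$-LDP, has the same scores as before, and has utility at least $(1-\delta)\lambda/(mk)$.

For the second claim, take Theorem 2 with $\delta=1/2$, and call its constant $\gamma_0$. Run the supposed algorithm with $\tau=\min\{\gamma_0,1/4\}$, $\gamma=g=0$ and $\zeta=\xi=1$. In the Yes case, with probability at least $2/3$ it returns an $\varepsilon$-LDP mechanism with $G_0\le1/4$, which can be verified in polynomial time. In the No case, no such mechanism exists. Since $\kappa\le k$ is polynomial in the length of the original instance, this decides an NP-hard problem in randomized time $2^{N^{o(1)}}$. ∎
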